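# The Optimal Rate of Hybrid-Order Distributed SGD Is Set by the τ Largest Curvatures

Claude

*Autonomous unpublished manuscript*

## Abstract

In hybrid-order distributed SGD, introduced by Omidvar, Maddah-Ali and Mahdavi, $m$ workers compute gradients once every $\tau$ iterations and use two function values otherwise. Its published guarantee after $N$ iterations in dimension $d$ is $O(d/\sqrt{mN})$. We determine how far any method with this schedule can go. Suppose that the curvature of the objective is bounded by an unknown matrix with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, of which the first polylogarithmically many are comparable. In the noise-dominated regime, the optimal rate has order

$$\sqrt{\frac{\lambda_1+\cdots+\lambda_\tau}{mN}}.$$

We prove a lower bound against all randomized methods at every noise level, including exact function values. An algorithm with the original message sizes attains it up to a lower-order term. On decaying spectra, mixing the two orders is polynomially faster than every method that uses only one of them. On flat spectra it gains nothing. We also show that the gain can vanish if the sharp directions may rotate from point to point.

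## 1. Introduction

Distributed SGD has to balance three costs.

**1- Communication overhead.** A gradient consists of $d$ scalars. A finite difference along a direction generated from a shared seed is one scalar.

**2- Computation load.** Without reverse-mode differentiation, a gradient costs about $d$ function values.

**3- Convergence rate.** Methods that use only function values need more iterations.

The hybrid-order method HO-SGD of Omidvar et al. (2020) follows each first-order iteration with $\tau-1$ zeroth-order ones. However, its guarantee has the same order for $\tau=2$ as for $\tau=\infty$. That analysis therefore does not show what the periodic gradients buy, or whether the mixture can beat both of its ingredients.

The answer depends on the whole curvature spectrum. Gradients alone pay for the operator norm of the curvature, and function values alone pay for its trace. We show that the hybrid schedule pays for the Ky Fan norm $\Lambda_\tau=\lambda_1+\cdots+\lambda_\tau$.

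### 1.1 Main Contributions

- We prove a lower bound for each spectrum, period, number of workers and noise level (Theorem 1). It is a direct sum over all curvature scales and loses no logarithmic factor in adding them.
- We match it with an algorithm that does not know the eigenvectors (Theorem 2).
- We show that a Hessian that is "low rank plus small" at each point is not enough. On that class, the zeroth-order iterations can be useless (Theorem 3).
- We give a class on which a hybrid method has, up to logarithms, both the iteration count of synchronous SGD and the total load of the best zeroth-order method. Each pure approach loses a factor of about $\sqrt d$ in one of the two (Section 5).

**Table 1.** Noise-dominated rates, with the noise level, initial gap and batch size fixed.

| Method | Convergence order | Scalars per worker and iteration |
|---|---|---|
| HO-SGD, published bound | $d/\sqrt{mN}$ | $1+d/\tau$ |
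| Synchronous SGD | $\sqrt{\lambda_1/(mN)}$ | $d$ |
| First-order iterations alone | $\sqrt{\tau\lambda_1/(mN)}$ | $d/\tau$ |
| Zeroth-order iterations alone | $\sqrt{\Lambda_d/(mN)}$ | $1$ |
| **This paper, upper and lower bound** | $\sqrt{\Lambda_\tau/(mN)}$ | $1+d/\tau$ |

## 2. Related Work

Throughout, $\epsilon$ bounds the *squared* gradient norm and $\Delta$ bounds the initial gap.

Lower bounds for stationary points build on the hidden chains and the soft projection of Carmon et al. (2020) and Arjevani et al. (2023). The two results closest to Theorem 1 concern function values.

- Xia and Yuan (2026) prove $\Omega(dL\Delta/\epsilon)$ for $L$-smooth functions when $d\gtrsim(L\Delta/\epsilon)\log(L\Delta/\epsilon)$, together with a stochastic analogue. As in their work, each of our stages hides a direction that function values reveal only through linear measurements.
- Peng et al. (2026) prove $\Omega(\Lambda_d\Delta/\epsilon)$ for the worst spectrum of a given trace, when this number is at most $d$.

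Neither treats a prescribed spectrum or periodic gradients.

Wu et al. (2026) and Zhou et al. (2026) fit first-order hard instances into logarithmic and constant dimension. The latter use a time coordinate and rewards at many scales, as we do. We claim no novelty for low-dimensional first-order hardness. We need a different construction because our direct sum requires linearity in the hidden vectors. Its indexing is that of Fenwick (1994).

On the algorithmic side, Malladi et al. (2023) and Yue et al. (2023) replace $d$ by the trace in zeroth-order rates. Several ingredients of our algorithm have precedents:

- probing a subspace of earlier gradients (Maheswaranathan et al., 2019);
- growing and restarting such a subspace (Cosson et al., 2022; Peng et al., 2026);
- treating sharp and flat directions separately (Doikov et al., 2024; Zakarin and Singh, 2025);
- controlling symmetric differences by concentration (Shamir, 2017).

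To our knowledge, the Ky Fan rate is new both as an upper bound and as a lower bound.

## 3. A Curvature-Splitting Hybrid-Order Algorithm

### 3.1 Problem Definition

Starting from $x^0=0$, the workers seek a stationary point of $f(x)=\mathbb E_\zeta F(x,\zeta)$ on $\mathbb R^d$.

A *hybrid-order method of period $\tau$* runs for iterations $t=0,\dots,N-1$. In each iteration, each of the $m$ workers draws $B$ fresh samples and queries their average function.

- If $\tau$ divides $t$, the worker obtains the value and gradient at one point.
- Otherwise, it obtains the values at two points.

The query points and the output $\hat x$ are arbitrary measurable functions of a random seed and of all earlier replies to all workers. The case $\tau=\infty$ has no first-order iteration. HO-SGD with a uniformly chosen iterate as output is such a method.

### 3.2 The Proposed Algorithm

All workers maintain the same matrix $P$, built from the gradients already exchanged. Zeroth-order steps act through $P$, and first-order steps act through $\mathbf I-P$. Let $\operatorname{clip}$ denote projection onto the ball of radius $R$ about the origin.

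> **Algorithm 1.** Input: $\alpha,\mu,R,K$.
>
> From the shared seed, draw independent Bernoulli$(1/\tau)$ coins $\xi_0,\dots,\xi_{K-1}$, redrawing them all until $\sum_k\xi_k\le 2K/\tau$. Set $x^0=0$ and $P_0=0$. For $k=0,\dots,K-1$:
>
> 1. At the next zeroth-order iteration, worker $i$ takes $v_i\sim\mathcal N(0,\mathbf I)$ from the seed. With $F_i$ its batch average, it broadcasts
> $$D_i=\frac{F_i(x^k+\mu P_kv_i)-F_i(x^k-\mu P_kv_i)}{2\mu}.$$
> Set $G_k=\frac1m\sum_iD_iP_kv_i$.
> 2. If $\xi_k=1$, wait for the next first-order iteration and set $g_k=\operatorname{clip}\big(\frac1m\sum_i\nabla F_i(x^k)\big)$, using fresh batches. Otherwise set $g_k=0$. Put $h_k=(\mathbf I-P_k)g_k$.
> 3. Set $x^{k+1}=x^k-\alpha(G_k+\tau h_k)$ and $P_{k+1}=P_k+h_kh_k^\top/R^2$. If $\operatorname{tr}P_{k+1}$ exceeds the threshold $\kappa$ of (1) below, reset $P_{k+1}=0$.
>
> Output a uniformly chosen $x^k$ with $k<K$.

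### 3.3 Discussion on the Proposed Algorithm

The messages are one scalar per zeroth-order iteration and at most one vector per period. A first-order step is $\tau$ times longer than a zeroth-order step, so it can overshoot in a sharp direction. Each such step also moves its direction into $P$, where the short steps take over. The overshoots then telescope (Lemma 5), and no curvature is ever estimated.

As in Omidvar et al. (2020), computation is measured by oracle calls. We do not count the arithmetic and memory needed for $P$.

## 4. Convergence Analysis

### 4.1 Assumptions and Definitions

**Assumption 1 (Noise).** Each $F(\cdot,\zeta)$ is $C^1$, $\mathbb E\nabla F(x,\zeta)=\nabla f(x)$, and $\mathbb E\|\nabla F(x,\zeta)-\nabla f(x)\|^2\le\sigma^2$ for all $x$.

**Assumption 2 (Curvature).** For some $H\succeq0$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$, and all $x,y$,
$$|f(x+y)-f(x)-\langle\nabla f(x),y\rangle|\le\tfrac12\|y\|_H^2,\qquad \|y\|_H^2=y^\top Hy.$$
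Ordinary $L$-smoothness is the case $H=L\mathbf I$.

**Assumption 3 (Initial gap).** $f(0)-\inf f\le\Delta$.

A method is *$\epsilon$-accurate* if $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon$ on every instance of the class under consideration. Put $\lambda_i=0$ for $i>d$, $\Lambda_k=\sum_{i\le k}\lambda_i$, and

$$\gamma=\frac1m\Big(1+\frac{\sigma^2}{B\epsilon}\Big),\qquad \kappa=\Big\lceil\tau\Big(1+\frac1\gamma\Big)\Big\rceil,\qquad N^*=\frac\Delta\epsilon\big(\lambda_1+\gamma\Lambda_\kappa\big).\tag{1}$$

Roughly, an accurate directional derivative costs $\gamma$ iterations, and $\kappa$ of them cost as much as an accurate gradient. The letters $c,C$ denote positive universal constants that may change between occurrences.

### 4.2 Main Results

All proofs are in the appendices.

**Theorem 1 (Lower bound).** *Let $1\le\tau\le\infty$ and $\sigma\ge0$. Put*
$$k_0=\lceil C\log^2(2+mdN^*)\rceil,\qquad \bar\lambda_i=\min\{\lambda_i,\lambda_{k_0}\},\qquad \bar\Lambda_k=\sum_{i\le k}\bar\lambda_i .$$
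*Suppose that $0<\epsilon\le c\Delta\bar\Lambda_\kappa/\min\{\kappa,d\}$. Under Assumptions 1–3, every $\epsilon$-accurate hybrid-order method has*
$$N\ge c\,\frac\Delta\epsilon\big(\bar\lambda_1+\gamma\bar\Lambda_\kappa\big).$$
*This holds even if $H$ is known. The hard objectives are $C^\infty$ and have bounded gradients.*

**Theorem 2 (Upper bound).** *Let $2\le\tau<\infty$. Under Assumptions 1–3, two runs of Algorithm 1, followed by a comparison of their outputs, give an $\epsilon$-accurate method with*
$$N\le C(N^*+\gamma\kappa^2).$$
*The method does not use the eigenvectors of $H$.*

**Theorem 3 (Rotating sharp directions).** *Let $\sigma=0$, $\tau<\infty$, $0<\ell\le L$ and $\epsilon\le cL\Delta$. Consider the $L$-smooth functions satisfying Assumption 3 whose Hessian, at each point, has at most $C\log^2(2m\tau L\Delta/\epsilon)$ eigenvalues of modulus above $\ell$. For all sufficiently large $d$, every hybrid-order method that is $\epsilon$-accurate on this class has $N\ge c\,\tau L\Delta/\epsilon$.*

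Gradient descent on the first-order iterations alone attains the bound of Theorem 3.

**Remark 1 (Order of convergence).** Suppose that $\lambda_{k_0}\ge\lambda_1/2$ and $\epsilon\le c\Delta\Lambda_\kappa/\kappa^2$. Then the optimal number of iterations is $\Theta(N^*)$. When $\sigma^2\ge Bm\epsilon$, we have $\tau\le\kappa\le2\tau$, and this reads
$$\epsilon\asymp\sigma\sqrt{\frac{\Delta\Lambda_\tau}{BmN}}.$$
When $\sigma=0$, it reads $\epsilon\asymp\Delta(\lambda_1+\Lambda_{m\tau}/m)/N$.

**Remark 2 (What is not matched).** The lower bound caps the first $k_0$ eigenvalues. Some such allowance is needed, because noiseless one-dimensional problems take only logarithmically many queries (Chewi et al., 2023). We do not claim that the size of $k_0$ or the additive term $\gamma\kappa^2$ is optimal.

**Remark 3 (Dependence on the batch size).** Theorem 1 of Omidvar et al. (2020) cannot hold as stated for large batches. Take $\sigma=0$, $m=1$, $B=\tau=d$, $\Delta=dL$ and $N=65d$. That theorem gives $\epsilon=O(L^2)$, for which our Theorem 1 requires $\Omega(d^2)$ iterations. The cause is that their Lemma 3 treats the $B$ estimates of one worker as independent, although they share a direction.

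## 5. Examples

In this section $\gamma\ge1$, and $\epsilon$ is small enough for Theorem 1 to apply and for $N^*$ to dominate in Theorem 2.

### 5.1 Flat and Power-Law Spectra

If $H=L\mathbf I$ and $d\ge k_0$, then $\Lambda_\tau=L\min\{\tau,d\}$. Under $L$-smoothness alone, the factor $d$ in the rate of HO-SGD can thus be lowered to $\sqrt{\min\{\tau,d\}}$ and no further. One of the two orders already achieves this by itself.

If $\lambda_i=i^{-a}$ with fixed $0<a<1$, and $k_0\le\tau\le d$, then $\bar\Lambda_\kappa\asymp\Lambda_\kappa\asymp\tau^{1-a}$. The optimal hybrid method pays $\tau^{1-a}$, where the pure rates in Table 1 have $\tau$ and $d^{1-a}$.

### 5.2 A Few Sharp Directions over a Flat Bulk

Let $r=\lceil\log^3d\rceil$ eigenvalues equal $L$, and let the others equal $L/\sqrt d$. Take $\epsilon=L\Delta/d^2$, with $m$ and $\gamma$ at most polynomial in $d$. For large $d$ we have $k_0\le r$. Theorems 1 and 2 give the following costs, in units of $\gamma L\Delta/\epsilon$.

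| Oracle | Iterations | Scalars computed per worker |
|---|---|---|
| Gradients only, any method | $\Omega(1)$ | $\Omega(d)$ |
| Values only, any method | $\Omega(\sqrt d)$ | $\Omega(\sqrt d)$ |
| Algorithm 1, $\tau=\lceil\sqrt d\rceil$ | $O(\log^3d)$ | $O(\sqrt d\log^3d)$ |

The last entry also bounds the number of scalars that Algorithm 1 sends.

## 6. Conclusion

In the noise-dominated regime, one gradient every $\tau$ iterations removes the cost of all but the $\tau$ sharpest directions, and no method removes more, apart from the leading polylogarithmic few. The balance sought by hybrid-order methods is achievable when curvature concentrates in a fixed, unknown set of directions. Neither $L$-smoothness nor a pointwise bound on the spectrum guarantees it.

## Appendix A. Lower Bound Proofs

Auxiliary notation is local to each appendix.

### A.1 Preliminary Definitions

The hard function has a clock coordinate that is pushed backwards unless certain registers point along secret keys. Matched keys earn rewards. As the clock advances, the rewards pass to larger registers, like carries in a binary counter. This keeps the Hessian bounded while registers are reused.

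Fix a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put
$$a(z)=\chi(6z-2),\qquad \bar a(z)=\int_0^z\chi(12s-3)\,ds,\qquad \rho(x)=\sqrt{1+\|x\|^2},\qquad \pi(x)=\frac{x}{\rho(x)}.$$
Both $a$ and $\bar a$ vanish for $z\le1/4$. The function $a$ rises from $0$ to $1$ on $[1/3,1/2]$, and $\bar a'=1$ for $z\ge1/3$. The map $\pi=\nabla\rho$ and its first two derivatives are bounded independently of the dimension.

**Definition 1 (Nodes and keys).** Let $T=2^h-1$. A *node* is a dyadic interval $I=\{q2^i,\dots,(q+1)2^i-1\}\subseteq\{1,\dots,T\}$. It has *level* $i$, *birth* $q2^i$ and scale $r_I=2^{i/2}$. Nodes of level $0$ are *leaves*. Directed edges go:

- from a node to its dyadic parent, if that is a node;
- from a non-leaf node to its left half;
- both ways between consecutive leaves;
- from a dummy source to the leaf $\{1\}$.

Each level has four vector variables, called *registers*. They have dimension $n$ at level $0$ and dimension $k\le n$ at the other levels. Node $I$ uses register $q\bmod4$ of its level, denoted $x_I$. It has a *key* $u_I$, a *mask* $u_I'$ and a *hint* $w_I=u_I+u_I'$, all of the register's dimension. Put
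$$p_I=\pi(x_I/r_I),\qquad z_I=\langle u_I,p_I\rangle.$$
The keys are *regular* if the Gram matrix of each pair $(u_I,u_I')$ is entrywise within $0.02$ of the identity.

**Definition 2 (Clock).** For $1\le j\le T+1$, let $s_j$ be the largest power of two dividing $j$, and let $\ell_j=D\sqrt{s_j}$. Here $D$ is a large universal constant. Set $t_1=0$ and $t_{j+1}=t_j+\ell_j$, and call $[t_j,t_{j+1}]$ *epoch* $j$.

For $j\le T$, put $j^+=j+s_j$ and let $I_j$ be the node $\{j,\dots,j^+-1\}$. The solutions of $i^+=j$ are $i=j-s$, where $s<s_j$ is a power of two. Hence
$$M_j:=\sum_{j-s_j<i\le j}\ell_i\quad\text{satisfies}\quad M_j=\ell_j+\sum_{i^+=j}M_i,\qquad M_j\le3Ds_j.$$
Let $\chi_j(t)=\chi((t-t_j)/\ell_j)$ and $\psi_0=1-\chi$. For $1\le j\le T$, define
$$\psi_j(t)=\chi(t-t_j)-\chi(t-t_{j+1}),\qquad R_j(t)=\int_0^t\psi_j+(M_j-\ell_j)\chi_j(t)-M_j\chi_{j^+}(t).$$

The first two terms of $R_j$ have a sum in $[0,M_j]$. This sum is at least $M_j-1$ for $t\ge t_{j^+}$, and equals $M_j$ for $t\ge t_{j^+}+1$. Taking $D\ge2$ with $\chi(1/D)\le1/2$, we get $0\le R_j\le M_j$. Also, $R_j$ vanishes outside epochs $j,\dots,j^+$.

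A node $I$ of birth $j$ and size $s$ has the *window*
$$\omega_I(t)=\chi\Big(1+\frac{t-t_j}{Ds}\Big)\,\chi\Big(1-\frac{t-t_{j+s+1}}{Ds}\Big),$$
which equals $1$ in epochs $j,\dots,j+s$. Since $t_{j+4s}-t_{j+s+1}\ge2Ds$, two nodes sharing a register never have nonzero windows at the same time.

**Definition 3 (Hard function).** With $c_0=2200$, set
$$V=\int_0^t\psi_0+\sum_{j=1}^TR_j(t)\,a(z_{I_j}),$$
$$W=c_0\sum_Ir_I\,\omega_I(t)\Big[\bar a(z_I)+\sum_{J\to I}\omega_J(t)\,a(z_J)\big(2+\langle w_I,p_I\rangle\big)\Big],$$
$$\Phi=t+\sum_{\text{registers }x}r\big(\rho(x/r)-1\big)-2V-W.$$
Here $r$ is the scale of the register's level. For the source, $\omega_Ja(z_J)$ means $1$.

For $1\le j\le T+1$, the *truncation* $\Phi^{(j)}$ replaces $a(z_I)$ and $\bar a(z_I)$ by zero for all nodes born at $j$ or later. Only the forward edges into leaves increase the birth. This gives two properties, valid for arbitrary hint vectors.

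- **(T1)** If $z_I<1/4$ at a point for all nodes born at $j$ or later, then $\Phi=\Phi^{(j)}$ near that point.
- **(T2)** $\Phi^{(j)}$ is jointly affine in the hints of the leaves up to $j$. Its coefficients depend only on the keys and non-leaf hints born before $j$.

### A.2 Preliminary Lemmas

Lemmas 1–3 assume regular keys.

**Lemma 1.** *For a suitable $D$ and a universal $C_1\ge1$, the gradient of $\Phi$ is bounded, and*
$$|\partial_tW|\le\tfrac14,\qquad\|\nabla^2\Phi\|\le C_1,\qquad\Phi(0)-\inf\Phi\le C_1T.$$
*Adding to each leaf hint a centered vector of second moment $\nu^2$ changes $\nabla\Phi$ by a centered vector of second moment at most $C_1\nu^2$.*

*Proof.* At any time, at most four nodes per level have a nonzero window. Each has at most three incoming edges, from the same or an adjacent level. The terms of $W$ at a level of scale $r$ therefore have size at most $Cr$, time derivative at most $C/(Dr)$, and Hessian norm at most $C/r$. Summing over levels and taking $D$ large gives
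$$0\le W\le C\sqrt T,\qquad|\partial_tW|\le\tfrac14,\qquad\|\nabla^2W\|\le C.$$
Since $W$ is affine in the hints, the same count at level $0$ proves the last claim.

In the registers, the Hessian of $V$ is block diagonal, with blocks of norm at most $CM_j/s_j\le CD$. In epoch $e$, its mixed part has norm at most
$$C\sum_j\frac{|R_j'|}{\sqrt{s_j}}\le C+\frac{C}{\ell_e}\Big(\frac{M_e}{\sqrt{s_e}}+\sum_{j^+=e}\frac{M_j}{\sqrt{s_j}}\Big)\le C,$$
because the $s_j$ in the last sum are distinct powers of two below $s_e$. Likewise, $|\partial_t^2V|\le C+CM_e/\ell_e^2\le C$. Outside the epochs, these two parts vanish.

Finally, $\Phi(0)\le0$ and $t-2\int_0^t\psi_0\ge-2$. At most four rewards $R_j$ per level are nonzero, so $\sum_jR_j\le CDT$. This bounds the gap. Every term of $\Phi$ has a bounded gradient. ∎

**Lemma 2.** *Let $u$ be a key, $w$ its hint, and $q=\beta u+\beta'w$ with $\beta,\beta'\ge0$ and $\beta+\beta'\ge c_0$. If $\|\pi(x)-\nabla\pi(x)q\|\le1/2$, then $\langle u,\pi(x)\rangle>1/2$.*

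*Proof.* Put $s=\beta+\beta'$. Regularity gives $\langle u,q\rangle\ge0.96s$ and $0.95s\le\|q\|\le1.45s$.

Write $p=\pi(x)$, $\rho=\rho(x)$ and $\nabla\pi(x)q=p+e$, where $\|e\|\le1/2$. Since $\nabla\pi(x)^{-1}=\rho(\mathbf I+\rho^2pp^\top)$,
$$q=\vartheta p+\rho e,\qquad\vartheta=\rho^3(1+\langle p,e\rangle)\in[\rho^3/2,\,3\rho^3/2].$$
Thus $2000\le\|q\|\le2\rho^3$, so $\rho\ge10$. Moreover, $\|q/\vartheta-p\|\le\rho^{-2}$ and $1-\|p\|\le\rho^{-2}$. It follows that $\big\|q/\|q\|-p\big\|\le3\rho^{-2}\le0.03$. Hence $\langle u,p\rangle\ge0.96/1.45-0.031>1/2$. ∎

**Lemma 3.** *If $\|\nabla\Phi\|\le1/2$, then $z_{\{T\}}>1/3$.*

*Proof.* Call a node $I$ *awake* if $\omega_I(t)=1$. The gradient in its register is then $\pi(X)-\nabla\pi(X)(\beta u_I+\beta'w_I)$, where $X=x_I/r_I$. Every term of $V$ and $W$ is nondecreasing in $z_I$, so
$$\beta\ge c_0\bar a'(z_I),\qquad\beta'=c_0\sum_{J\to I}\omega_Ja(z_J).$$
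Lemma 2 has two consequences for an awake node $I$.

1. If $z_I\ge1/3$, then $z_I>1/2$. Hence $a(z_I)\in\{0,1\}$.
2. If $J\to I$, and $J$ is the source or an awake node with $a(z_J)=1$, then $a(z_I)=1$.

Write $a_j=a(z_{I_j})$, with $a_0=1$ and $a_{T+1}=0$. In epoch $e$,
$$\partial_tV=\big(1-\chi(t-t_e)\big)a_{e-1}+\chi(t-t_e)\,a_e+\chi_e'(t)\sum_{j^+=e}M_j(a_e-a_j).\tag{2}$$

Let $2\le e\le T$. All nodes containing $e$ or $e-1$ are awake. Among them, there is a path from $I_e$ down to $\{e\}$, across to $\{e-1\}$, and up to any node containing $e-1$. These nodes include $I_{e-1}$ and all $I_j$ with $j^+=e$. There is a similar path from $I_{e-1}$ to $I_e$. So (2) equals $1$ if $a_e=1$, and is at most $0$ if $a_e=0$.

In epoch $1$, the source forces $a_1=1$, so $\partial_tV=1$. For $t\le0$, again $\partial_tV=1$. For $t\ge t_{T+1}$ and $a_T=0$, we have $\partial_tV\le0$.

In all these cases, $|\partial_t\Phi|=|1-2\partial_tV-\partial_tW|\ge3/4$, a contradiction. Hence $a_T\ne0$, and $I_T=\{T\}$ gives the claim. ∎

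The next lemma makes the costs of different blocks add up. Without masks, one exact measurement could be reused for a second key once the first key became known.

**Lemma 4.** *Let $U,U',Z$ be independent standard Gaussian vectors, and let*
$$Y=A(U+U')+\nu Z,$$
*where the fixed matrix $A$ has $Q$ rows of norm at most one. Partition $U$ into parts $U_I$, and let $\Sigma_I$ be the covariance of $U_I$ given $Y$ and all other parts of $U$. Then*
$$\sum_I\operatorname{tr}(\mathbf I-\Sigma_I)\le\frac{Q}{1+\nu^2}.$$

*Proof.* Let $A_I$ consist of the columns acting on $U_I$, and let $\Gamma=AA^\top+\nu^2\mathbf I$. Given the other parts, we observe $A_IU_I$ plus independent noise of covariance $\Gamma$. The range of $\Gamma$ contains that of $A_I$. Therefore
$$\Sigma_I=(\mathbf I+A_I^\top\Gamma^\dagger A_I)^{-1}\succeq\mathbf I-A_I^\top\Gamma^\dagger A_I.$$
The sum in question is thus at most $\operatorname{tr}(AA^\top\Gamma^\dagger)=\sum s/(s+\nu^2)$, taken over the nonzero eigenvalues $s$ of $AA^\top$. There are at most $Q$ of these, and their sum is at most $Q$. Concavity completes the proof. ∎

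### A.3 Proof of Theorem 1

We may assume that $N\le N^*$, and we work in an eigenbasis of $H$.

**Step 1: The instance.** Set
$$\theta=\frac{\Delta}{16C_1^2\epsilon},\qquad\kappa'=\max\{k_0,\min\{\kappa,d\}\},\qquad k=\lceil C\log(2+mdN^*)\rceil.$$
The hypothesis on $\epsilon$ forces $d\ge k_0$. It also makes $\theta\bar\Lambda_{\kappa'}/\kappa'=\theta\bar\Lambda_\kappa/\min\{\kappa,d\}$ larger than any prescribed constant.

Let $k_b=2^bk_0$ for $b\ge0$, and $k_{-1}=0$. Block $b$ consists of the coordinates in $(k_{b-1},k_b]$. Keep the blocks with $k_b\le\kappa'$ and $\theta\lambda_{k_b}\ge1$. Block $0$ is among them.

For a kept block, let $n_b=\lfloor k_b/16\rfloor$, and let $T_b$ be the largest number of the form $2^h-1$ that is at most $\theta\lambda_{k_b}$. Then $\theta\lambda_{k_b}/3\le T_b\le N^*$. We choose the constant in $k_0$ so that $k_0\ge16kh$. Then $n_b\ge k$, and a copy $\Phi_b$ of $\Phi$ with parameters $(T_b,n_b,k)$ fits into the block.

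Grouping the eigenvalues over the ranges $[k_b,2k_b)$ gives
$$\bar\Lambda_{\kappa'}\le2\sum_{b\text{ kept}}k_b\lambda_{k_b}+\kappa'/\theta.$$
Consequently,
$$S:=\sum_bn_bT_b\ \ge\ c\,\theta\bar\Lambda_{\kappa'}=c\,\theta\bar\Lambda_\kappa\max\{1,\kappa'/\kappa\}.\tag{3}$$

Put $\delta_b^2=16\epsilon\,n_bT_b/S$, so that $\sum_b\delta_b^2=16\epsilon$, and define
$$f(x)=\sum_b\frac{C_1\delta_b^2}{\lambda_{k_b}}\,\Phi_b\Big(\frac{\lambda_{k_b}x_b}{C_1\delta_b}\Big).$$
Draw all keys and masks as independent centered isotropic Gaussians of second moment one.

A sample $F(\cdot,\zeta)$ replaces each leaf hint $w_I$ by $w_I+\nu\sqrt B\,\zeta_I$. Here the $\zeta_I\sim\mathcal N(0,\mathbf I/n_b)$ are independent, and $\nu^2=\sigma^2/(16C_1B\epsilon)$. A batch average has the same form, with $\nu$ in place of $\nu\sqrt B$. Note that $1+\nu^2\ge c\,m\gamma$.

For regular keys, Lemma 1 gives $-H\preceq\nabla^2f\preceq H$, a gap of at most $16\epsilon C_1^2\theta=\Delta$, and a variance of at most $\sigma^2$. So Assumptions 1–3 hold.

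**Step 2: An idealized run.** Fix the method's seed. Each block has a pointer $j_b$, initially $1$, and is *finished* when $j_b=T_b+1$. We answer the queries using $\Phi_b^{(j_b)}$ in place of $\Phi_b$. An observer sees all replies, and all keys and non-leaf masks born before the pointers.

Rescale the leaf keys and masks to standard Gaussian vectors $U$ and $U'$. By (T2), a worker's reply is equivalent to a list of orthonormal linear functionals of $U+U'+\nu Z$, where $Z$ is fresh and standard Gaussian. The observer knows these functionals, which we call *measurements*. A zeroth-order reply contains at most $2$ of them, and a first-order reply at most $2\kappa'$.

The pointers move after each iteration by two rules.

1. If $\gamma<1$ and the iteration is first-order, disclose its noise and the keys and masks of all leaves up to and including the pointers. Then advance every unfinished pointer. The replies of this iteration are determined by the disclosure. We regard them as part of it and do not count them as measurements.
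2. While some current leaf $I=\{j_b\}$ has $\|\mathbb E[U_I\mid\text{observer}]\|^2\ge n_b/64$, advance the first such pointer.

A leaf that has just become current is independent of the observer's knowledge. So each pointer moves at most once per iteration.

Every observation is a linear function of Gaussian variables, selected on the basis of earlier observations. By induction, the observer's posterior is always Gaussian. Its covariance is the one obtained by treating the realized functionals as fixed in advance.

**Step 3: Expected progress.** For a leaf $I$, let $\hat U_I$ and $\hat\Sigma_I$ be the posterior mean and covariance of $U_I$ just before its disclosure, or at the end if it is never disclosed. The tower rule gives
$$\mathbb E\|\hat U_I\|^2=\mathbb E\operatorname{tr}(\mathbf I-\hat\Sigma_I).$$

Fix a realization, and cut it into phases at the applications of Rule 1. At the start of a phase, each leaf either has both key and mask disclosed, or is independent of the past. Subtract the contribution of the former leaves from the measurements of the phase. What remains has the form in Lemma 4.

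Further conditioning only decreases a Gaussian covariance. Hence $\hat\Sigma_I\succeq\Sigma_I$ for every leaf that is current during the phase. Leaves that are never current have $\hat\Sigma_I=\mathbf I$. Summing Lemma 4 over the phases gives
$$\sum_I\mathbb E\|\hat U_I\|^2\le\frac{Q}{1+\nu^2},\tag{4}$$
where $Q$ bounds the total number of measurements.

Give weight $n_b$ to each move of pointer $b$. Let $N_1\le N/\tau+1$ be the number of first-order iterations. By (4), the moves under Rule 2 have expected total weight at most $CQ/(m\gamma)$.

- If $\gamma<1$, then $Q=2mN$, and the moves under Rule 1 weigh at most $\kappa'N_1$.
- If $\gamma\ge1$, then $Q=2m(N+\kappa'N_1)$, and Rule 1 is never used.

Since $\tau(1+\gamma)\ge\gamma\kappa/2$, the expected total weight in both cases is at most
$$C\Big(\frac N\gamma+\frac{\kappa'N_1}{1+\gamma}\Big)\le C\,\frac N\gamma\max\{1,\kappa'/\kappa\}+C\kappa'.$$
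Suppose that $N\le c\gamma\theta\bar\Lambda_\kappa$. By (3) and the hypothesis on $\epsilon$, this bound is at most $S/4$. A finished block has received weight $n_bT_b$, so
$$\mathbb E\sum_{b\text{ finished}}\delta_b^2\le4\epsilon.\tag{5}$$

**Step 4: The real run.** Consider a query point or the output, and a node $I$ born at or after its block's pointer. Given the observer's knowledge, $z_I$ is Gaussian with variance at most $1/k$. Its mean is below $1/8$ for a current leaf, by Rule 2, and is zero otherwise. Therefore
$$\Pr(z_I\ge1/4)\le e^{-k/128}.$$
Each key and mask pair fails to be regular with probability at most $Ce^{-ck}$. There are at most $2mN+1$ points and $2dN^*$ nodes. By the choice of $k$, none of these events occurs with probability at least $3/4$.

In that case, (T1) and induction over the iterations show that the real and idealized runs coincide. By Lemma 3, each unfinished block contributes at least $\delta_b^2/4$ to $\|\nabla f(\hat x)\|^2$. With (5),
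$$\mathbb E\big[\mathbf 1_{\text{regular}}\|\nabla f(\hat x)\|^2\big]\ge\tfrac14\big(\tfrac34\cdot16\epsilon-4\epsilon\big)=2\epsilon.$$
Averaging over the seed, we find a regular instance on which the method is not $\epsilon$-accurate. Hence accuracy requires $N>c\gamma\theta\bar\Lambda_\kappa$.

Finally, repeat the construction with block $0$ alone. If $N<T_0$, this block cannot finish, so (5) holds trivially and Step 4 applies. Hence accuracy also requires $N\ge T_0\ge\theta\bar\lambda_1/3$. The two bounds prove the theorem. ∎

### A.4 Proof of Theorem 3

**The instance.** Take one copy of $\Phi$ with $n=k=\lceil C\log(2m\tau T)\rceil$. Add four registers $y_0,\dots,y_3\in\mathbb R^{n'}$ and the terms $\Theta(\rho(y_i/\Theta)-1)$, where $\Theta\ge4$. Draw independent vectors $v_j\sim\mathcal N(0,\mathbf I/n')$, and put
$$\xi_j=\Theta\,\big\langle v_j,\pi(y_{j\bmod4}/\Theta)\big\rangle.$$
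Regularity now also requires $\big|\|v_j\|^2-1\big|\le0.02$.

Fix a smooth, compactly supported $\varphi\ge0$ with $\varphi'=1+4\sup\chi'$ on $[-2,2]$. On the forward edge into each leaf $I=\{j\}$, including the edge from the source, replace the factor $2+\langle w_I,p_I\rangle$ by
$$\varphi(\xi_j)+\chi(|\xi_j|-1)\big(2+\langle w_I,p_I\rangle\big).\tag{6}$$

The factor (6) is nonnegative and bounded. Also, $\|\nabla\xi_j\|\le2$ and $\|\nabla^2\xi_j\|\le C/\Theta$. So Lemma 1 persists, with larger universal constants.

Lemma 3 also persists. Suppose that the leaf $\{j\}$ is awake, that its forward edge has $\omega_Ja(z_J)=1$, and that $|\xi_j|\le2$. Then $\partial W/\partial\xi_j\ge c_0$. Lemma 2, applied to $y_{j\bmod4}/\Theta$ with $u=v_j$ and $\beta'=0$, gives $\xi_j>\Theta/2\ge2$, a contradiction. So $|\xi_j|>2$, and the edge acts on $x_I$ exactly as before.

At any time, at most four of the $\xi_j$ appear. By the chain rule, the Hessian is a matrix of rank at most $4kh+5$ plus a matrix of norm at most $C/\Theta$. Rescale as in Step 1, with curvature $L$, $\delta^2=16\epsilon$ and $T\asymp L\Delta/\epsilon$. For $\Theta=CL/\ell$, regular instances belong to the stated class.

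**The run.** In the idealized run, advance the pointer $j$ only after first-order iterations, and disclose everything born before $j$, including $v_1,\dots,v_{j-1}$. Answer with $\Phi^{(j)}$, replacing (6) for the leaf $\{j\}$ by $\varphi(0)+\varphi'(0)\xi_j$. This replacement is exact near points with $|\xi_j|<1$.

The replies are affine in $v_j$ with known coefficients. Before any query made with pointer $j$, at most $2m\tau$ linear functionals of $v_j$ have been observed. Its posterior mean then has second moment at most $2m\tau/n'$, so at the query point
$$\mathbb E\xi_j^2\le\Theta^2(2m\tau+1)/n'.$$

Suppose that $N\le\tau(T-1)$. For large $n'$, with probability close to one, all queries have $|\xi_j|<1$ and all $v_j$ are regular. The keys born at $j$ or later are independent of the observer's knowledge, and the pointer never passes $T$. Step 4 now shows that the method is not $\epsilon$-accurate. ∎

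## Appendix B. Convergence Proofs

### B.1 Preliminary Definitions

Write $\Lambda=\Lambda_\kappa$, and choose
$$\alpha=\frac1{32(\lambda_1+\gamma\Lambda)},\qquad\mu=\frac{\sqrt\epsilon}{\Lambda},\qquad R=16(1+\gamma)\sqrt\epsilon,\qquad K=\Big\lceil\frac{\Delta+2\alpha^2\tau^2\Lambda R^2}{\alpha\epsilon}\Big\rceil.$$
Then $K\le1+32N^*+16\gamma\kappa^2$. A run takes at most $2K+\tau\cdot2K/\tau=4K$ iterations.

At step $k$, write $P=P_k$, $\nabla=\nabla f(x^k)$ and $\phi_k=\min\{\|\nabla\|^2,R\|\nabla\|\}$. Let $\mathbb E_k$ denote expectation given the earlier steps. Until stated otherwise, the coins are independent and are not redrawn.

We use two classical facts.

- **Ky Fan's principle.** If $0\preceq P\preceq\mathbf I$ and $\operatorname{tr}P\le j$ for an integer $j$, then $\operatorname{tr}(HP)\le\Lambda_j$.
- **The Gaussian Poincaré inequality.** If $v\sim\mathcal N(0,\mathbf I)$ and $\eta$ is $C^1$, then $\operatorname{Var}\eta(v)\le\mathbb E\|\nabla\eta(v)\|^2$.

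### B.2 Preliminary Lemmas

**Lemma 5.** *On every sample path, $0\preceq P_k\preceq\mathbf I$, $\operatorname{tr}(P_kHP_k)\le\Lambda$, and*
$$\sum_k\|h_k\|_H^2\le2\Lambda\Big(R^2+\frac1\kappa\sum_k\|g_k\|^2\Big).$$

*Proof.* Let $Q=\mathbf I-P_k$. Before a possible reset,
$$\mathbf I-P_{k+1}=Q^{1/2}\big(\mathbf I-Q^{1/2}g_kg_k^\top Q^{1/2}/R^2\big)Q^{1/2}\succeq0,$$
because $\|g_k\|\le R$. This proves the first claim by induction. The second follows from $P_k^2\preceq P_k$, $\operatorname{tr}P_k\le\kappa$ and Ky Fan's principle.

Split the run into segments at the resets. Let $\bar P$ be the matrix at the end of a segment, before any reset, so that $\operatorname{tr}\bar P\le\kappa+1$. Over this segment,
$$\sum\|h_k\|_H^2=R^2\operatorname{tr}(H\bar P)\le2R^2\Lambda.$$
Each segment that ends in a reset has $\sum\|g_k\|^2\ge\sum\|h_k\|^2>\kappa R^2$. So there are at most $1+\sum_k\|g_k\|^2/(\kappa R^2)$ segments. ∎

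**Lemma 6.** *The zeroth-order direction satisfies*
$$\langle\nabla,\mathbb E_kG_k\rangle\ge\tfrac34\|P\nabla\|^2-\epsilon,\qquad\alpha\,\mathbb E_k\|G_k\|_H^2\le\tfrac14\big(\|P\nabla\|^2+\epsilon\big).$$

*Proof.* For one worker, write $D=\langle P\nabla,v\rangle+r(v)+\eta(v)$. Here $r$ is the finite-difference error of $f$, and $\eta$ is the difference quotient of $F_i-f$. Let $e$ be any unit vector, and put $v_e=\langle e,v\rangle$.

By Assumption 2, $|r|\le\frac\mu2v^\top PHPv$. Gaussian moments and Lemma 5 give
$$\mathbb Er^2\le\tfrac34\mu^2\Lambda^2\le\epsilon,\qquad\mathbb E[r^2v_e^2]\le\tfrac{15}4\mu^2\Lambda^2\le4\epsilon.$$

For fixed $v$, averaging over the batch gives $\mathbb E\eta=0$ and $\mathbb E\|\nabla_v\eta\|^2\le\sigma^2/B$. For a fixed batch, $\eta$ is odd in $v$. Poincaré's inequality therefore gives $\mathbb E\eta^2\le\sigma^2/B$. Applied to $\eta v_e$, it gives
$$\mathbb E[\eta^2v_e^2]\le\mathbb E\eta^2+\mathbb E\|v_e\nabla_v\eta+\eta e\|^2\le5\sigma^2/B.$$

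Now $\mathbb E_kG_k=P(P\nabla+b)$, where $b=\mathbb E[rv]$ has $\|b\|^2\le\epsilon$. This proves the first claim. Furthermore,
$$\mathbb E[D^2v_e^2]\le6\|P\nabla\|^2+8\epsilon+5\sigma^2/B\le8m\gamma\big(\|P\nabla\|^2+\epsilon\big).$$
Summing over an eigenbasis of $PHP$ and using independence across workers,
$$\mathbb E_k\|G_k\|_H^2\le\|\mathbb E_kG_k\|_H^2+\frac1m\mathbb E\big[D^2v^\top PHPv\big]\le(2\lambda_1+8\gamma\Lambda)\big(\|P\nabla\|^2+\epsilon\big).$$
The choice of $\alpha$ gives the second claim. ∎

**Lemma 7.** *The first-order direction satisfies*
$$\tfrac12\|P\nabla\|^2+\langle\nabla,\tau\mathbb E_kh_k\rangle\ge\tfrac38\phi_k-\tfrac14\epsilon,\qquad\mathbb E_k\|g_k\|^2\le\frac2\tau(\phi_k+\gamma\epsilon).$$

*Proof.* The averaged gradient is $\nabla+e$, with $\mathbb Ee=0$ and $\mathbb E\|e\|^2\le\gamma\epsilon$. Clipping is $1$-Lipschitz and $\|\operatorname{clip}\nabla\|^2\le\phi_k$, which gives the second claim.

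Since $\frac12P^2+\mathbf I-P\succeq\frac12\mathbf I$,
$$\tfrac12\|P\nabla\|^2+\langle\nabla,(\mathbf I-P)\operatorname{clip}\nabla\rangle\ge\tfrac12\phi_k.$$
It remains to show that the bias $\beta=\|\mathbb E\operatorname{clip}(\nabla+e)-\operatorname{clip}\nabla\|$ satisfies $\beta\|\nabla\|\le\phi_k/8+\epsilon/4$.

*Case 1: $\|\nabla\|\le R/2$.* Then
$$\beta\le\mathbb E(\|e\|-R/2)_+\le\frac{\mathbb E\|e\|^2}{2R}\le\frac{\sqrt\epsilon}{32},$$
and $\beta\|\nabla\|\le\|\nabla\|^2/8+2\beta^2$ suffices.

*Case 2: $\|\nabla\|>R/2$.* Then $\beta\le\sqrt{\gamma\epsilon}\le R/16$ and $\phi_k\ge R\|\nabla\|/2$. ∎

### B.3 Proof of Theorem 2

Assumption 2 gives
$$f(x^{k+1})\le f(x^k)-\alpha\langle\nabla,G_k+\tau h_k\rangle+\alpha^2\|G_k\|_H^2+\alpha^2\tau^2\|h_k\|_H^2.$$
By Lemmas 6 and 7,
$$\mathbb E_kf(x^{k+1})\le f(x^k)-\alpha\big(\tfrac38\phi_k-\tfrac32\epsilon\big)+\alpha^2\tau^2\,\mathbb E_k\|h_k\|_H^2.\tag{7}$$
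By Lemmas 5 and 7, together with $\tau/\kappa\le\gamma/(1+\gamma)$ and $\alpha\gamma\Lambda\le1/32$,
$$\alpha^2\tau^2\sum_k\mathbb E\|h_k\|_H^2\le2\alpha^2\tau^2\Lambda R^2+\frac\alpha8\sum_k(\mathbb E\phi_k+\epsilon).$$
Summing (7) over $k$ and using Assumption 3 yields
$$\frac\alpha4\sum_k\mathbb E\phi_k\le\Delta+2\alpha^2\tau^2\Lambda R^2+2\alpha\epsilon K\le3\alpha\epsilon K.$$

So the output has $\mathbb E\phi\le12\epsilon$. Redrawing the coins conditions on an event of probability at least $1/2$, by Markov's inequality. Hence $\mathbb E\phi\le24\epsilon$ for Algorithm 1 itself. Since $\|\nabla\|\le\sqrt\phi+\phi/R$, its output has expected gradient norm at most $7\sqrt\epsilon$.

Let $X_1,X_2$ be the gradient norms at the outputs of two independent runs. Then
$$\mathbb E\min\{X_1,X_2\}^2\le\mathbb EX_1\,\mathbb EX_2\le49\epsilon.$$
Estimate each of the two gradients by averaging $\lceil\gamma\rceil$ first-order iterations. This takes $O(\tau(1+\gamma))=O(\gamma\kappa)$ iterations, and the errors $e_1,e_2$ have second moments at most $\epsilon$. Return the point whose estimate has the smaller norm. Then
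$$\|\nabla f(\hat x)\|\le\min\{X_1,X_2\}+\|e_1\|+\|e_2\|,$$
so $\mathbb E\|\nabla f(\hat x)\|^2\le153\epsilon$.

Finally, replace $\epsilon$ by $\epsilon/153$. This multiplies $\gamma$ by at most $153$ and does not increase $\kappa$. The number of iterations therefore remains $O(N^*+\gamma\kappa^2)$. ∎
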